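# Feasibility and Dead Ends in Constrained Hierarchical Clustering: A Dichotomy for Every Finite Constraint Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints can make it hard to find a feasible dendrogram, and they can lead an agglomerative algorithm into a dead end. We classify both problems for every finite set of constraint types, where a type is an arbitrary condition on how, and in what order, a fixed number of points are joined. Our dendrograms are binary, have no simultaneous joins, and end in a single cluster. We prove that feasibility is always in P or NP-complete, and that recognizing a sequence of joins with no feasible completion is always in P or coNP-complete. No particular type has to be present. The main step is a structure theorem: either the given types express the comparison of two merge heights, or their feasibility problem coincides with one that ignores merge order. The second case falls under the phylogeny dichotomy of Bodirsky, Jonsson and Pham. In the first case we give one algorithm and show that every language outside its scope is NP-complete.

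## 1 Introduction and Motivation

An agglomerative algorithm builds a dendrogram by repeatedly joining two clusters. The dendrogram records both a tree and the order of the joins. The order matters, since it determines which clustering a user obtains on asking for k clusters.

Davidson and Ravi [12] added instance-level constraints to this process and identified two obstacles. Deciding whether the constraints can be met may be NP-complete. Even when it is easy, joins that look harmless may prevent the dendrogram from being completed. They examined four constraint types and left open how to cluster when such dead ends occur. Other types have been used since, notably triplets [11]. Here we ask which constraints on a dendrogram can be handled efficiently at all.

Earlier classifications each treat one aspect of a dendrogram. Bodirsky and Kára classified constraints on a single partition [4] and on a linear order [5]. Extending [1, 6], Bodirsky, Jonsson and Pham [2] classified all constraints on the *shape* of a binary tree. This is the closest earlier result. It does not cover merge order, so it cannot express a condition such as "every level that has c with d also has a with b". Comparisons of node heights were handled algorithmically by Bryant, Semple and Steel [10].

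We allow arbitrary conditions on shape and order together. A *language* is a finite set of constraint types. Sections 2 and 5 define the two problems.

**Theorem 1.** *For every language Γ, the feasibility problem FEAS(Γ) is in P or is NP-complete.*

**Theorem 2.** *For every language Γ, the problem DEAD-END(Γ) is in P or is coNP-complete.*

When the second problem is in P, any linkage rule can be run without entering a dead end. Table 1 gives examples, with h(ab) denoting the height at which a and b are joined. The last two rows show that the two problems can differ in complexity.

| | Constraint types | Feasibility | Dead ends |
|---|---|---|---|
| 1 | h(ab) = 0 and h(ab) < h(cd) | P | P |
| 2 | Row 1, h(ab) < max(h(cd), h(xy)), and "four points split two against two" | P | P |
| 3 | Row 1 and "six points split three against three" | NP-complete | coNP-complete |
| 4 | h(ab) > min(h(cd), h(xy)) alone | NP-complete | coNP-complete |
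| 5 | h(ab) ≤ h(cd) alone | P | coNP-complete |
| 6 | "Four points form a caterpillar" alone | P | coNP-complete |

**Table 1.** Examples of the classification, justified in Section 5.

In the terminology of constraint satisfaction, Theorem 1 proves the P/NP-complete dichotomy conjectured by Bodirsky and Pinsker (see [8]) for all first-order reducts of the generic ranked binary tree.

The model has limits. Our dendrograms continue to a single root, so a cannot-link constraint is imposed up to a designated join, as h(pq) < h(ab) for an auxiliary pair pq. Geometric constraints and those of unbounded arity, such as the γ and ε constraints of [12], are not covered. Neither is minimizing the number of clusters, which includes graph coloring.

Section 3 treats languages that express merge order. Section 4 shows that in every other language the order can be discarded. Section 5 turns to dead ends.

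## 2 Feasibility of Constraints on a Dendrogram

A *dendrogram* X on a finite set S is a sequence of partitions P₀ = {S}, P₁, …, Pₘ, called *levels*. Each level arises from the previous one by splitting one block in two. An agglomerative algorithm produces the levels in reverse. We call Pₘ the *bottom*, and call X *resolved* if its bottom consists of singletons. The blocks of all levels are the *clusters*, and the set of clusters is the *shape*. The splits are the *nodes* of a binary tree.

Give the successive splits decreasing positive heights; only their order matters. For a pair e = ab, let h_X(e) be the height of the split separating a from b, or 0 if there is none. We allow a = b. Then h(ac) ≤ max(h(ab), h(bc)), and different nodes have different heights. A pair is *inside* a partition if it lies in one block. We write ab|c or ab|cd for the first split on the listed points. Restricting h to a subset or tuple U gives a dendrogram X|U.

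A *constraint type* of arity r is any set R of dendrograms on {1, …, r}.

**Definition 1.** *The problem FEAS(Γ).*

*Instance:* A set S and constraints R(x₁, …, x_r), where R ∈ Γ and the xᵢ ∈ S need not be distinct.

*Question:* Is there a dendrogram on S whose restriction to each constrained tuple belongs to the corresponding type?

The problem is in NP. Must-link constraints h(ab) = 0 can be removed by identifying points, so we always allow them. The type h(ab) < h(cd) is called **Before**.

**Lemma 1.** *Dendrograms on S and S′ that agree on S ∩ S′ have a common extension. It can keep any choice of their heights that agrees on S ∩ S′ and has no other coincidences between positive heights. It is resolved if both are.*

**Proof.** For each t ≥ 0, take the finest partition of S ∪ S′ that keeps together all pairs of height at most t in either dendrogram. It restricts correctly to S and S′ because the two agree on S ∩ S′. As t passes a height, only two blocks are joined: if both dendrograms use that height, both joins are caused by one common pair. If S ∩ S′ is empty, add a last join on top. □

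A set of dendrograms on S is *expressible* if it is the set of restrictions to S of the solutions of some instance. By Lemma 1, conjunctions and restrictions of expressible sets are expressible. Adding an expressible type to Γ does not change the complexity of FEAS(Γ).

We use three published results. Let N(a,b,c) consist of the two resolved dendrograms ac|b and bc|a.

**Fact A** (Bryant [9, Section 2.6.2]). *FEAS({N}) is NP-complete.*

**Fact B** ([2, Theorem 1]). *If membership in each type of Γ depends only on shape, then FEAS(Γ) is in P or is NP-complete.*

A *strong subtree of height k* is a family of binary words w_s, indexed by the binary words s of length less than k. The length of w_s must depend only on that of s, and w_{si} must extend w_s i for i = 0, 1.

**Fact C** (Milliken [14]). *For all k, n and r there is M with the following property. If the strong subtrees of height k among words of length at most M are r-colored, then some strong subtree of height n has all its strong subtrees of height k in one color.*

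## 3 Languages That Express Merge Order

### 3.1 An Efficient Algorithm for Parity-Horn Constraints

Let E be a list of points of even length, and let F be a set of pairs containing all pairs from E. We say that **Even**(E,F) holds if either all pairs in F have height 0, or the first split separating a pair of F puts an even number of entries of E in each half. A *parity-Horn clause* has the form

  h(e₁) = 0 ∧ … ∧ h(e_l) = 0 ⟹ φ,

where l ≥ 0 and φ is *false* or an Even condition. A type is *parity-Horn* if it is a conjunction of such clauses. For example, h(e) = 0 is Even(e,{e}). The comparison h(e) < h(f) is Even(e,{e,f}) together with h(f) = 0 ⟹ *false*.

The following algorithm adapts the method of [2], which alternates linear algebra with contraction. It maintains a partition V, initially into singletons. A clause is *active* if all pairs in its premise are inside V.

1. If an active clause has conclusion *false*, reject. Otherwise set P = {S}.
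2. While possible, split a block B of P by a nonconstant function s: B → 𝔽₂ that is constant on the blocks of V and satisfies the following equations. For every active Even(E,F) with E in B and all of F inside P, require Σ_{x∈E} s(x) = 0.
3. If P = V, output the sequence of splits. Otherwise set V = P and return to Step 1.

Step 2 uses Gaussian elimination. Each restart coarsens V, so the running time is polynomial.

An output has bottom V, so the clauses with true premises are exactly the active ones. The equation for an active Even(E,F) is enforced up to and including the first split that separates a pair of F. Hence the output is feasible.

To justify rejection, we show that every solution Y has height 0 inside V. Assume this holds at the start of a round, and that Step 2 stops at P while Y has positive height inside P. Take a block B containing a highest such pair, and let s be the first split of Y|B. It is constant on the blocks of V. For each equation on B, either s separates no pair from E, or s comes from the first split of Y that separates a pair of F. In both cases the equation holds. So Step 2 could have continued, a contradiction. This proves the following.

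**Proposition 1.** *Feasibility of a set of parity-Horn clauses can be decided in polynomial time.*

### 3.2 Hardness of All Other Combinations with Before

**Theorem 3.** *Suppose Γ expresses Before. If all its types are parity-Horn, then FEAS(Γ) is in P. Otherwise Γ expresses N, and FEAS(Γ) is NP-complete.*

For Lemmas 2–6, assume that Before is expressible and N is not, and let R be an expressible set.

**Lemma 2.** *Let X, Y ∈ R satisfy h_X(f) > max(h_X(e), h_X(p)) and h_Y(p) < h_Y(q). Then some member of R has both h(e) < h(f) and h(p) < h(q).*

**Proof.** First assume h_X(q) > 0 and h_Y(f) > 0, and suppose there is no such member. Take two disjoint copies of R, marked by subscripts. Add two new pairs r₁, r₂, whose heights must be positive and smaller than that of a pair with one point in each. This forces h(r₁) ≠ h(r₂). Add points a₁, a₂, c with positive mutual heights. For i = 1, 2 require

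  h(eᵢ) < h(rᵢ), h(r₃₋ᵢ) < h(fᵢ), h(pᵢ) < h(a₁a₂), h(aᵢc) < h(qᵢ).

If rᵢ is the lower of the two new pairs, then h(eᵢ) < h(fᵢ). Hence h(qᵢ) ≤ h(pᵢ), and so h(aᵢc) < h(a₁a₂). Thus every solution satisfies N(a₁,a₂,c).

To realize a₁c|a₂, use X on the first copy and Y on the second. In a small interval just below h_X(f), place in increasing order h(r₁), the positive heights of Y, and h(r₂). Put h(a₁a₂) = h(a₂c) just below h(q₂), and make h(a₁c) tiny. Lemma 1 gives a solution. By symmetry a₂c|a₁ also occurs. So N is expressible, a contradiction.

In general, write f = uv and q = wz. Add points u′, w′ and new pairs e′, p′, requiring

  h(e), h(uu′) < h(e′) and h(p), h(ww′) < h(p′).

Extend X and Y by making h(uu′) and h(ww′) tiny and positive, and putting e′ and p′ just above their lower bounds. The first case applies to e′, u′v, p′, w′z. In the resulting dendrogram h(uu′) < h(e′) < h(u′v), so h(f) = h(u′v) > h(e). Likewise h(q) > h(p). □

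The next lemma is an analogue of the operation *pp* for linear orders [5].

**Lemma 3 (grafting).** *Let X, Y ∈ R, where X begins with P₀, …, P_j. Some member of R begins with these levels and satisfies every strict comparison that Y makes between pairs inside P_j.*

**Proof.** Let α₁, …, α_l list the comparisons h(e) < h(f) in which, for some i ≤ j, the pair e is inside Pᵢ and f is not. Together they say that a dendrogram begins with P₀, …, P_j.

We impose the comparisons of Y one at a time. Suppose X′ ∈ R satisfies all the αᵢ and the comparisons imposed so far. Shrink R to the members satisfying the latter; Y remains in R. Let h(p) < h(q) be the next comparison.

Starting from Y₀ = Y, we obtain Yᵢ ∈ R satisfying this comparison and α₁, …, αᵢ. To do so, apply Lemma 2 to X′ and Yᵢ₋₁ within the part of R satisfying α₁, …, αᵢ₋₁. Its hypothesis holds because p is inside P_j and the pair f of αᵢ is not. Then Y_l is the next X′. □

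We shall use the following observation.

(∗) If Z satisfies all strict comparisons of Y within a set C, and Y|C has a split, then Z|C has the same first split.

**Lemma 4.** *If R has members whose first splits on a, b, c, d are ab|cd and ac|bd, then it has a member with h(ab) > h(cd).*

**Proof.** Restrict R to these points and take its conjunction with a disjoint primed copy. By joining the halves of the two copies suitably, we obtain members with first splits abc′d′|cda′b′ and aca′c′|bdb′d′. Graft the second below the first split of the first. By (∗), the result has

  h(ab) = h(c′d′) > 0 and h(cd) = h(a′b′) > 0.

These are heights of different nodes, so they differ. One of the two copies is therefore as required. □

Say that Y *offers* a split s of a block B of a partition P if B contains a highest pair of Y inside P, and s is the first split of Y|B.

**Lemma 5.** *If X ∈ R begins with P₀, …, P_j and Y ∈ R offers s at P_j, then some member of R begins with these levels and continues with s.*

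**Proof.** We construct Wᵢ ∈ R that begins with P₀, …, Pᵢ and offers s at P_j. Take W₀ = Y. The last one, W_j, proves the lemma.

Let W = Wᵢ₋₁, and let B be the block that s splits. Call the highest pairs of W inside P_j *critical*. They are all separated by one split, which comes after the level Pᵢ₋₁. So they lie in one block of Pᵢ₋₁. They therefore lie either in one block C₁ ⊇ B of Pᵢ, or in the two halves C₁ ⊇ B and C₂ of the i-th split of X.

Let R′ consist of the members of R satisfying all strict comparisons of W inside Pᵢ. In each of them, the first split on B is s, and critical pairs are higher than all other pairs inside P_j. Critical pairs in the same block of Pᵢ have equal heights, by (∗) applied to the set of their endpoints.

Lemma 3 gives X′ ∈ R′ beginning with P₀, …, Pᵢ. If only C₁ occurs, take Wᵢ = X′. Otherwise choose critical pairs ab in B and cd in C₂, named so that W splits them as ac|bd. Since X′ splits them as ab|cd, Lemma 4 gives W′ ∈ R′ with h(ab) > h(cd). Applying Lemma 3 to X′ and W′ within R′ gives Wᵢ. □

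View the splits of B as nonconstant functions B → 𝔽₂, up to complement. The corresponding closure property for shapes appears in [2].

**Lemma 6.** *Suppose X, Y ∈ R begin with the same levels P₀, …, P_j and continue with different splits s and t of the same block B. Then some member of R begins with these levels and continues with s + t.*

**Proof.** Call the nonempty sets on which (s,t) takes a fixed value *cells*. There are three or four. Graft Y below all levels of X, and X below all levels of Y. We may then assume that points in different cells have positive mutual height in both.

Some pair f is separated by both s and t. Restrict R by requiring the given initial levels, positive heights between cells, and h(e) < h(f) for all e inside a cell or inside another block of P_j. Both X and Y remain. Every remaining member next splits B into unions of cells.

With three cells, choose a point from each. Two of the three resolved dendrograms on these points occur. Since N is not expressible, so does the third, and its split is s + t.

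With four cells, choose representatives with s = ab|cd and t = ac|bd. For the same reason some member has bc|a. Its next split u is ad|bc, a|bcd or abc|d. The first is s + t. In the other two cases, the three-cell case yields u + s and u + t. These are b|acd and c|abd in some order, and the three-cell case yields their sum s + t. □

**Proof of Theorem 3.** By Proposition 1 and Fact A, it suffices to show that if N is not expressible, then every expressible R is parity-Horn. Let Z satisfy every parity-Horn clause valid in R. We show that Z ∈ R.

Let H be the conjunction of all conditions h(e) = 0 true in Z, and let R_H be the part of R satisfying H. It is nonempty, since otherwise Z would violate the valid clause H ⟹ *false*.

Suppose a member of R_H shares the levels P₀, …, P_j with Z, and Z next splits B by s. Let L be spanned by the constant functions and the splits of B that members of R_H offer at P_j.

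If s ∉ L, some E ⊆ B has even sum under every function in L and odd sum under s. In particular |E| is even. Let F consist of all pairs inside P_j. In a member of R_H, the first split separating a pair of F either leaves B whole or induces an offered split of B. So H ⟹ Even(E,F) is valid in R. But Z violates it, a contradiction.

Hence s ∈ L, and Lemmas 5 and 6 give a member of R_H sharing one more level with Z. Eventually a member shares all levels of Z. It satisfies H, so it has no further splits and equals Z. □

## 4 Languages That Do Not Express Merge Order

A language can depend on merge order without expressing Before. We show that such dependence does not affect feasibility.

Write X → Y if every expressible set containing X contains Y. This relation is transitive and invariant under renaming points. If ⟨X⟩ is the smallest expressible set containing X, then ⟨X⟩|U = ⟨X|U⟩. Indeed, the left side is expressible and contains X|U, and the condition "the restriction to U lies in ⟨X|U⟩" is expressible and holds for X. This gives two rules.

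- *Restriction:* X → Y implies X|U → Y|U.
- *Extension:* if X|U → Y′, then X → Y for some Y extending Y′.

A *layout* of a resolved dendrogram X is a linear order < of its points in which all clusters are intervals. The *caterpillar* cat(X,<) splits off the points one at a time from the left. The dendrogram dfs(X,<) has the shape of X, with its splits made in depth-first order, left half first. Both operations commute with restriction.

**Theorem 4.** *Every language satisfies at least one of the following.*

(a) *Every X satisfies X → Y, where Y has no splits.*

(b) *The relation → preserves bottoms, and X → cat(X,<) for every resolved X and every layout.*

(c) *The relation → preserves bottoms, and X → dfs(X,<) for every resolved X and every layout.*

(d) *Before is expressible.*

Zero heights are preserved by →, since must-link is expressible. If → can turn a positive height into zero, then by restriction and extension it can do so for any chosen pair. Repeating this gives (a).

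For the rest of the proof we therefore assume that → preserves bottoms and that (b) and (c) fail. We derive (d). All dendrograms in Sections 4.1–4.3 are resolved.

### 4.1 Large Parts of a Dendrogram Are Unchanged

The first lemma uses the Ramsey method of canonical functions [7], which was applied to tree shapes in [3].

**Lemma 7.** *For every X there is a dendrogram X̂ such that, whenever X̂ → Y, some copy of X in X̂ is unchanged in Y.*

**Proof.** Fix a layout < of X, and let n be its number of points. We may first enlarge (X,<) so that it contains every laid-out dendrogram on five points, a counterexample to each of (b) and (c), and their mirror images.

Let X̂ have point set {0,1}^M. Its clusters are given by common prefixes, and shorter prefixes are split first. Represent a word w by the point w0…0. Given Y, fix a layout of Y. Color each strong subtree of height k by the laid-out restriction of Y to the points representing its last level. For large M, three applications of Fact C give a strong subtree of height n that is monochromatic for k = 2, 3, 4.

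Place each point x of X in its last level, at the index whose i-th letter is 1 exactly when x lies in the right half of the i-th split of X. This gives a copy of (X,<). Any k of these points lie in the last level of a strong subtree of height k that uses the levels of their k − 1 splits. Their indices there depend only on the restriction of (X,<) to them. So on at most four points of the copy, the laid-out restriction of X determines that of Y.

In particular, the layout of Y agrees on the copy with < or its reverse. Each triple a < b < c thus has the form ab|c or a|bc in Y, as a function of its form in X. The two forms cannot be exchanged. Otherwise a balanced dendrogram ab|cd would yield a|bc, a|bd and ac|d, which are inconsistent. If both forms go to the same one, Y restricts to cat(X,<) or cat(X,>), which our counterexamples exclude. Hence the shape is unchanged.

Now consider a < b < c < d with first split ab|cd. The order of h(ab) and h(cd) in Y is a function of their order in X. It cannot always be reversed: on five points with h(ab) < h(de) < h(ac) and first split abc|de, reversal would put a node above its parent. If the function is constant, Y restricts to dfs(X,<) or dfs(X,>), again excluded. So the copy is unchanged. □

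It follows that → is symmetric. Given X, choose Y with X̂ → Y and ⟨Y⟩ minimal, so that Y → Z implies Z → Y. By Lemma 7, Y contains a copy of X. If X → X′, extension gives Y → Z with Z containing X′ on that copy. Restricting Z → Y gives X′ → X. We now write ∼ for →.

By Lemma 1 and Fraïssé's theorem [13], there is a countable structure D whose finite subsets are resolved dendrograms. Every finite resolved extension of a finite subset is realized in D, and isomorphisms between finite subsets extend to automorphisms. The nodes of D are its pairs of distinct points, identified when their heights are equal.

Let G be the group of permutations of D that take every finite tuple to an ∼-equivalent tuple. It contains all automorphisms. By extension, symmetry and a back-and-forth construction, any two equivalent tuples are related by an element of G.

### 4.2 The Unrooted Tree Is Preserved

Write ab:cd if the paths from a to b and from c to d are disjoint. Four distinct points satisfy exactly one of the three possible such *quartets*.

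**Lemma 8.** *The group G preserves quartets.*

**Proof.** Suppose not. Then G changes the quartet of a balanced dendrogram ab|cd. For otherwise there are two possibilities. If a balanced dendrogram is equivalent to a caterpillar, then every four-point dendrogram is equivalent to a balanced one with the same quartet, so all quartets are preserved. If not, the split ab|cd is preserved. Adding a point very close to c then shows that ab|c is preserved, and again so are quartets.

Since (c) fails, there are inequivalent dendrograms on a common set. Take a smallest such pair. By minimality and extension, we may assume that they agree after deleting one point. Realize their common part as a tuple A in D, let X be one of the two, and put

  T = {x ∉ A : (A,x) ∼ X}.

A *k-witness* for T consists of k pairs with disjoint paths, each having one point in T and one outside T ∪ A. A 1-witness exists.

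The size of witnesses is bounded uniformly over all images (gA, gT) with g ∈ G. To see this, cut the tree of gA, including the ray above its root, at the heights of all its nodes. Membership of x in gT depends only on the segment to which x attaches. Two paths connecting the same two distinct segments meet. The number of segments is bounded in terms of |A|, which gives the bound.

Replace (A,T) by an image with a witness x₁y₁, …, x_k y_k of the largest possible size. Order its pairs by decreasing height. No point of an earlier pair lies below the node of x_j y_j, since the earlier path would then pass through that node.

Add x₁′ and y₁′ so close to x₁ and y₁ that the two new nodes are lower than all other nodes formed by A and the witness. Then x₁′ ∈ T and y₁′ ∉ T ∪ A. The set C = {x₁, x₁′, y₁, y₁′} is balanced. Choose g ∈ G that changes its quartet. Then gC contains two pairs with disjoint paths, each joining an image of x₁ or x₁′ to an image of y₁ or y₁′.

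We now choose new copies of the other pairs in order. We keep C fixed and preserve the dendrogram on the points chosen so far. When pair j is added, it is a cluster. Its height is above those of x₁x₁′ and y₁y₁′ and below all other heights present. In the place where it must attach, we can therefore realize any finite dendrogram with all heights in this interval, and any two of its points will serve as pair j.

By Lemma 7, we can choose this dendrogram so that g is an isomorphism on a part of it having arbitrarily many two-point clusters. The subtrees of D rooted at the nodes of their images are pairwise disjoint. One of these subtrees contains no image of a previously chosen point. Take its pair as pair j. The path between its images then avoids all earlier image paths.

An automorphism α fixing C takes the old pairs to the new ones. So gαT has a (k+1)-witness, contradicting the choice of k. □

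### 4.3 The Root and the Merge Order Are Preserved

Let O(a,b,c,d) be the single resolved dendrogram with first split ab|cd and h(ab) < h(cd).

**Lemma 9.** *The group G preserves O.*

**Proof.** A *swap* exchanges the heights of two nodes that are consecutive in height, neither being an ancestor of the other. Swaps connect all dendrograms of a given shape. Since (c) fails, some swap of nodes u and v in some X changes the ∼-class. Choose one in which the cluster split by u is as small as possible.

Let B be one half of that cluster and σ its shape. Let A be the tuple of all other points of X. Choose b in the other half of u, and c, d separated at v. Then cd|b. We may realize X in D over any prescribed triple with cd|b.

*Coloring a path.* Let m(b,c,x) be the median of three points, that is, the lower of their two nodes. Let L(b,c) be the path of all nodes m(b,c,x), ordered from b to c. It climbs to the node w of the pair bc and then descends. On each side its heights are dense among all heights below w. Quartets determine the unrooted tree. So by Lemma 8 each g ∈ G permutes the nodes, respects medians, and maps L(b,c) onto L(gb,gc) in order.

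Let t ∈ L(b,c) not be a node of A. Take a copy B′ of the labeled shape σ that hangs from the path at t, and color t by the ∼-class of (A,B′). By the minimality of u, swaps involving a node inside B′ do not change this class. Such swaps move all nodes of B′ to the bottom, in any fixed admissible order. Hence the color depends only on the side of w on which t lies and on how t compares with the heights of A.

Define the coloring of L(gb,gc) from gA in the same way. If t is not a node of A and gt is not a node of gA, then gB′ hangs from gt. It has shape σ, because within B′ the relation xy|z is equivalent to xy:zb, and likewise in the image. Thus g preserves colors, with finitely many exceptions.

*Following a change of color.* A *gap* divides the path into a nonempty initial part with no last node and a nonempty final part with no first node. A gap is a *jump* if the colors immediately on its two sides differ. By the above, g takes jumps to jumps.

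At a jump, the path crosses the height of a node of the tuple defining the coloring. That node is not the root of the tuple, so it is a median of three of its points. By density, a gap crosses the height of at most one node of D.

Let γ be the gap at which the climbing side of L(b,c) crosses the height of v. The colors on its two sides are the classes of X before and after the swap. So γ is a jump for A.

By Lemma 1, there is another copy A′ of A over {b,c,d} that shares only the nodes v and w with A. The same gap γ is a jump for A′. Hence gγ is a jump for both gA and gA′. The node whose height it crosses is therefore the image of a node common to A and A′. It is gv or gw.

Along the image path, the order is gγ, gw, gv. Since gγ is at the height of one of these two later nodes, the highest node of the path comes strictly before gv. So gv = m(gb,gc,gd) is on the descending side, which means (gc)(gd)|gb. The triple was arbitrary, so G preserves shapes.

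Consequently gw is the highest node of the image path, and its height is not crossed. So gγ is the gap on the climbing side at the height of gv. If a, b, c, d have first split ab|cd, then h(ab) < h(cd) holds exactly when m(b,c,a) precedes γ. This is preserved by g. □

**Proof of Theorem 4.** Under our assumptions, Lemma 9 gives ⟨O⟩ = {O}, so O is expressible. For arbitrary points, h(ab) < h(cd) is equivalent to

  ∃ z, p, q: O(a,z,p,q) ∧ O(b,z,p,q) ∧ O(p,q,c,d).  (1)

The formula implies the comparison by the ultrametric inequality. Conversely, attach z just above h(ab). Place pq in a separate subtree, at a height between h(az) and h(cd). □

**Proof of Theorem 1.** Apply Theorem 4. Case (d) is covered by Theorem 3. In case (a), every nonempty type contains the dendrogram with no splits, so feasibility is trivial. In cases (b) and (c), the operations extend to unresolved dendrograms by treating bottom blocks as points.

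In case (c), enlarge each type to all dendrograms having the shape of one of its members. Given a solution of the enlarged instance, choose a layout and apply dfs. On each constrained tuple the result is a dfs version of a member of the original type, so it belongs to that type. The two problems thus have the same feasible instances, and Fact B applies.

In case (b), a caterpillar with order x₁, …, xₙ also has the layouts obtained by moving x₁ to the end and by exchanging the last two points. These moves generate all orders. So a type containing X contains every caterpillar on the bottom blocks of X. Enlarge each type to all dendrograms having the bottom of one of its members. Given a solution of the enlarged instance, any caterpillar on its bottom blocks solves the original instance. Again Fact B applies. □

## 5 Constraints and Dead Ends

A *run* on S is a sequence of partitions, each obtained from the previous one by joining two blocks. It records what an agglomerative algorithm has done so far. Davidson and Ravi [12] studied clusterings in which no further join is allowed. To avoid becoming stuck, an algorithm must recognize the earlier moment at which completion becomes impossible.

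**Definition 2.** *The problem DEAD-END(Γ).*

*Instance:* An instance of FEAS(Γ) and a run on its points.

*Question:* Does every continuation of the run to a single cluster violate some constraint?

Let R ∈ Γ have arity r, and let ρ be a run on {1, …, r} ending at a partition Q. The *residual type* R_ρ consists of the resolved dendrograms on the blocks of Q that give a member of R when placed above ρ. These types form a finite language Γ′. It need not express Before, so we need the full generality of Theorem 1.

**Proof of Theorem 2.** We show that the complement of DEAD-END(Γ) is polynomially equivalent to FEAS(Γ′).

Given a run, restrict it to each constrained tuple and replace the constraint by its residual on the current clusters. The run can be completed exactly when this instance has a resolved solution. Any solution can be made resolved by further splits at the bottom. These affect no constraint, since residual types contain only resolved dendrograms.

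Conversely, take an instance over Γ′. We may assume that no constraint repeats a point, since such a constraint is unsatisfiable. For each constraint R_ρ(x₁, …, x_q), create fresh points constrained by R and perform ρ on them. Then join the q resulting blocks to the clusters of x₁, …, x_q respectively. The combined run can be completed exactly when the given instance has a resolved solution.

Theorem 1 applied to Γ′ completes the proof. □

**Corollary 1.** *Suppose DEAD-END(Γ) is in P. From any run that is not a dead end, and for any polynomial-time linkage rule, one can reach a feasible dendrogram in polynomial time by always joining the closest pair of clusters whose join does not create a dead end.*

**Proof.** Such a pair exists until one cluster remains. At most O(|S|³) tests are needed. □

Every parity-Horn language qualifies, because a run can be prescribed by must-link and Before constraints. The algorithm of Section 3.1 also supplies a valid starting partition whenever the instance is feasible.

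We can now justify Table 1.

- **Rows 1 and 2.** These types are parity-Horn. Apart from clauses excluding zero heights, the two added types are Even(ab, {ab, cd, xy}) and the Even condition on four points and all their pairs.
- **Row 3.** Two different three-against-three splits sum to a two-against-four split. So N is expressible, by Lemma 6. The same argument applies to the residual language, which expresses Before by (1) with resolved comparisons in place of O.
- **Row 4.** Repeating points gives both h(ab) > 0 and h(ab) > min(h(ac), h(bc)). Hence N is expressible, and it is also a residual type.
- **Row 5.** The dendrogram with no splits is always feasible. Starting a run with a and c together leaves the residual h(ab) ≤ h(ad), which is N up to renaming.
- **Row 6.** Any caterpillar on S is feasible, provided no constraint repeats a point. Once a and b are joined, the remaining condition is that c and d are not joined next. This residual is N.

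## 6 Conclusion and Future Work

For binary dendrograms with ordered joins and a single root, we have proved dichotomies for feasibility and for dead-end recognition over every finite constraint language. Merge order is either fully expressible or can be discarded when deciding feasibility. When it is expressible, the parity-Horn languages are the only tractable ones, unless P = NP.

Three questions remain outside these results. The first is the corresponding classification, for all languages, when dendrograms may stop at a forest or make simultaneous joins. The second is how well the number of violated constraints can be approximated on infeasible instances. The third is whether the tests in Corollary 1 can be maintained incrementally, at a cost close to that of unconstrained agglomeration.

## References

1. A. V. Aho, Y. Sagiv, T. G. Szymanski, J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM J. Comput.* 10(3), 1981.
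2. M. Bodirsky, P. Jonsson, T. V. Pham. The complexity of phylogeny constraint satisfaction problems. *ACM Trans. Comput. Logic* 18(3), 2017. Theorem numbering follows arXiv:1503.07310.
3. M. Bodirsky, P. Jonsson, T. V. Pham. The reducts of the homogeneous binary branching C-relation. *J. Symbolic Logic* 81(4), 2016.
4. M. Bodirsky, J. Kára. The complexity of equality constraint languages. *Theory Comput. Syst.* 43, 2008.
5. M. Bodirsky, J. Kára. The complexity of temporal constraint satisfaction problems. *J. ACM* 57(2), 2010.
6. M. Bodirsky, J. K. Mueller. The complexity of rooted phylogeny problems. *Logical Methods in Computer Science* 7(4), 2011.
7. M. Bodirsky, M. Pinsker. Reducts of Ramsey structures. *Contemporary Mathematics* 558, 2011.
8. J. Brunar, M. Pinsker, M. Schöbi. When Darwin met Ianus: dichotomies of expressivity. arXiv:2509.04347, 2025.
9. D. Bryant. *Building Trees, Hunting for Trees, and Comparing Trees.* PhD thesis, University of Canterbury, 1997.
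10. D. Bryant, C. Semple, M. Steel. Supertree methods for ancestral divergence dates and other applications. In *Phylogenetic Supertrees*, Kluwer, 2004.
11. V. Chatziafratis, R. Niazadeh, M. Charikar. Hierarchical clustering with structural constraints. *ICML*, 2018.
12. I. Davidson, S. S. Ravi. Agglomerative hierarchical clustering with constraints: theoretical and empirical results. *PKDD*, 2005.
13. W. Hodges. *Model Theory.* Cambridge University Press, 1993.
14. K. R. Milliken. A Ramsey theorem for trees. *J. Combin. Theory Ser. A* 26, 1979.
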